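# Consistency of Random Forests without a Mean and Oracle Length of Random-Forest Prediction Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a random forest built from least-squares splits and leaf averages can be consistent when the noise has no mean. The noise may be Cauchy, or symmetric with a density that decays at any polynomial rate. The forest is the greedy bootstrap version available in `scikit-learn`, with all features tried at each node and a threshold on the impurity decrease. Consistency comes from irrelevant features. When they slightly outnumber the points in a bag, the trees use them to cut off outliers, and the noise that remains in the large leaves cancels. Without irrelevant features the same forest can be inconsistent under every tuning. Under Cauchy noise, a forest that chooses its splits on a separate sample is always inconsistent. We also show that the out-of-bag prediction interval of the greedy forest converges to the oracle interval. Its coverage is therefore asymptotically exact conditional on both the training data and the test features.

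## 1 Introduction

A regression random forest (RF) [6] chooses splits by least squares, averages the responses in each leaf, and then averages the trees. Each step looks unsuitable for heavy-tailed data. A fixed weighted average of independent standard Cauchy variables is again standard Cauchy, and with heavier tails averaging increases the error. Accordingly, consistency theorems for greedy trees and forests assume bounded noise, sub-Gaussian noise, or many finite moments [8, 11, 12, 17].

Wang, Wu and Nettleton [21] proved that the RF is stable, and derived coverage bounds for its out-of-bag (OOB) prediction interval, under a tail condition that implies a finite variance. They saw no breakdown in an experiment with a Cauchy response and conjectured that the condition can be relaxed. However, a forest that has learned nothing can also be stable and have correct coverage. We ask whether the forest can recover the regression function from such data.

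### 1.1 Consistency of random forests

Our main result is that it can, however heavy the polynomial tail.

**Theorem 1 (Consistency without a mean, informal).** *Let $Y=f(U)+\varepsilon$, where $\varepsilon$ is symmetric with density $O(|x|^{-1-a})$ for some $a>0$. Let $f$ be additive with bounded variation, or satisfy the sufficient impurity decrease condition. Suppose that $X=(U,V)$, where $V$ consists of independent irrelevant continuous features, slightly more numerous than the points in a bag. Then the least-squares RF with a slowly vanishing impurity threshold satisfies*
$$\mathsf{RF}_B(X)-f(U)\to0\quad\text{in probability.}$$

For the ordinary bootstrap this holds for any number $B$ of trees. With smaller bags and fixed $B$, the number of irrelevant features may grow arbitrarily slowly. Under sufficient impurity decrease, a suitable threshold gives a polynomial rate. We know of no earlier consistency theorem for least-squares trees or forests that allows $\mathbb E|\varepsilon|=\infty$.

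With many irrelevant features, every training point is the most extreme one in some feature, so a single split can remove it. The least-squares criterion gives priority to removing large residuals. The tree therefore trims the sample before it fits the signal, and few test points reach the leaves that hold the outliers. This requires both the irrelevant features and splits that depend on the responses being averaged.

**Theorem 2 (Failure without either ingredient, informal).** *Under Cauchy noise, every forest whose splits and leaf values come from two separate samples is inconsistent. If $U$ takes finitely many values and $V$ is deleted, every forest with a fixed number of trees is inconsistent, whatever its splitting rule and tuning.*

Appending columns of pure noise can thus turn an inconsistent forest into a consistent one.

### 1.2 Random-forest prediction intervals

The OOB prediction interval (PI) is $\mathsf{RF}_B(X)\pm\hat q$, where $\hat q$ is an empirical quantile of the OOB errors [9, 22]. An oracle that knew the model would report $f(U)\pm q^*$, where $q^*$ is the $(1-\alpha)$-quantile of $|\varepsilon|$.

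**Theorem 3 (Oracle intervals, informal).** *In the setting of Theorem 1, with continuous noise independent of the features, the OOB interval converges to the oracle interval. Its coverage, conditional on the training data and on $X$, converges to $1-\alpha$.*

In summary, this paper

- proves consistency of greedy least-squares forests for every positive tail index;
- shows that sample splitting, or deleting the irrelevant features, can destroy this property; and
- obtains oracle length, conditional coverage and stability for the same forest.

## 2 Conditions on the noise and the signal

The training points $(X_i,Y_i)$, $i\in[n]$, and the test point $(X,Y)$ are iid, with
$$X=(U,V),\qquad Y=f(U)+\varepsilon,\qquad |f|\le1 .$$
The vector $U\in\mathbb R^s$ has an arbitrary distribution $P$, so its coordinates may be dependent or discrete. The vector $V\in\mathbb R^d$ is independent of $(U,\varepsilon)$ and has independent continuous coordinates. Our arguments use only the order of the values in each coordinate, so we take $V$ to be uniform on $[0,1]^d$.

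**Definition 1 (Noise class).** For $a\in(0,1]$ and $K>0$, the noise is *of class $(a,K)$* if, given $U$, it is symmetric about $0$ and has a density bounded by $K|x|^{-1-a}$ on $\{|x|\ge1\}$.

The Cauchy distribution has $a=1$. The symmetric $a$-stable distribution and Student's distribution with $a$ degrees of freedom are also covered, as are lighter-tailed laws such as the Gaussian. The function $f$ is a conditional median of $Y$.

A greedy tree with a threshold stops when no single split is useful, so a condition on $f$ is needed even without noise. For a box $R\subseteq\mathbb R^s$, put
$$f_R=\mathbb E[f(U)\mid U\in R],\qquad e(R)=\mathbb E\big[(f(U)-f_R)^2\,\mathbb I\{U\in R\}\big].$$
The *gain* from cutting $R$ into $R'$ and $R''$ along one coordinate is $e(R)-e(R')-e(R'')$. Let $\Gamma(R)$ be the supremum of these gains.

**Definition 2 (Splittable signal).** For $\beta\in(0,1]$ and $\gamma\ge0$, the function $f$ is *$(\beta,\gamma)$-splittable* if $\Gamma(R)\ge\beta\{e(R)-\gamma P(R)\}$ for every box $R$.

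The case $\gamma=0$ is the sufficient impurity decrease condition of Chi et al. [8]; see also [12]. The next example uses an inequality of the type proved by Klusowski and Tian [11].

**Example 1.** Let $f$ be additive, with component total variations that sum to at most $L$. Up to a constant, $f$ is a signed mixture of indicators of coordinate half-spaces $S$, with total mass at most $L$. Hence $\operatorname{Var}(f\mid R)\le L\sup_S|\operatorname{Cov}(f,\mathbb I_S\mid R)|$. The gain from $S$ is at least $4P(R)\operatorname{Cov}(f,\mathbb I_S\mid R)^2$, so $\Gamma(R)\ge4P(R)\operatorname{Var}(f\mid R)^2/L^2$. For every $P$ and every $\gamma>0$, the function $f$ is therefore $(\beta,\gamma)$-splittable with $\beta=\min\{1,4\gamma/L^2\}$.

## 3 Consistency of random forests

### 3.1 The algorithm

Each tree is grown on an independent bag of $m\le n$ draws with replacement. Let $w_i$ be the multiplicity of point $i$ in the bag. A node is a set $A$ of in-bag points, with weight $w(A)=\sum_{i\in A}w_i$ and weighted mean response $\bar Y_A$. A split divides $A$ by a threshold on one of the $s+d$ features. We identify the split with its lighter side $E$ and define its *score* by
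$$\sigma_A(E)=\frac{\big|\sum_{i\in E}w_i(Y_i-\bar Y_A)\big|}{\sqrt{w(E)\{1-w(E)/w(A)\}}}. \tag{1}$$
The squared score is the decrease in the residual sum of squares.

The tree makes a split of largest score if its squared score is at least $\eta m$. Otherwise $A$ is a leaf and predicts $\bar Y_A$. Ties may be broken arbitrarily, and the cut may lie anywhere between the two adjacent feature values in the node. The forest $\mathsf{RF}_B$ is the average of $B$ trees. This is the procedure that `RandomForestRegressor` implements with `min_impurity_decrease` equal to $\eta$, `max_samples` equal to $m$, and the other tree parameters at their defaults.

For a small constant $c>0$, write $H=m^c$. We assume that
$$m\ln^2m\le d\le mH,\qquad s\le H,\qquad 1/H\le\eta\le1. \tag{2}$$
All proofs are given in the Appendix.

### 3.2 A single tree

Call a split *thin* if its lighter side has weight at most $H^{12}$, and *thick* otherwise. The *main nodes* are defined recursively. The root is main. If a main node has a thick split, both children are main. If it has a thin split, only the heavier child is main. For a main node $A$, let $R_A\subseteq\mathbb R^s$ be the box defined by the splits on $U$ above it.

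**Theorem 4 (Structure of a greedy tree).** *For every $a\in(0,1]$ there is $c>0$, and for every $K$ there is $m_0$, with the following property. Suppose that the noise is of class $(a,K)$, that (2) holds, and that $m\ge m_0$. With probability at least $1-m^{-1-3/a}$:*

1. *every main node has weight at least $\eta m/32$, and the thin splits of main nodes remove total weight at most $m/H$;*
2. *every thick split made at a main node $A$ is on a coordinate of $U$ and has gain at least $\Gamma(R_A)/4$;*
3. *every main leaf $A$ satisfies $\Gamma(R_A)\le2\eta$ and $|\bar Y_A-f_{R_A}|\le1/H$.*

The main nodes thus form an approximately greedy tree for the noiseless population problem.

It is easy to see that a leaf contains no residual larger than $t=\sqrt{\eta m}$, but this is not enough. The surviving noise can have total absolute size of order $mt^{1-a}$ or more, so its positive and negative parts must cancel. The survivors are chosen by a long sequence of splits, each of which depends on all the responses in the node. To handle this dependence, we show that outliers interact only within clusters of bounded size, up to a small perturbation. Given a short summary of the path, an idealized rule determines what happens in almost every cluster. That rule is unchanged when all signs in a cluster are reversed, which gives the cancellation. Decomposing rare events into small components, and simulating a greedy rule locally, are familiar ideas in the analysis of algorithms [4, 14].

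### 3.3 Forests with $B$ trees

A single tree that sends the test point to an outlier can ruin the average. The next result relies on the fact that different trees isolate outliers in the same small region.

**Theorem 5 (Error of the forest).** *Under the assumptions of Theorem 4, suppose that $f$ is $(\beta,\gamma)$-splittable and that $\min\{B,n/m\}\le H$. Then*
$$\mathbb E\min\{1,|\mathsf{RF}_B(X)-f(U)|\}\le\sqrt\gamma+5\eta^{\beta/12}. \tag{3}$$

The ordinary bootstrap has $m=n$, so $B$ is unrestricted. If $\gamma=0$, the choice $\eta=1/H$ gives the rate $m^{-c\beta/12}$. Consistency itself needs no knowledge of $a$.

**Corollary 1 (Consistency).** *Fix $f$ and the distribution of $(U,\varepsilon)$, with noise of class $(a,K)$. Suppose that for every $\gamma>0$, $f$ is $(\beta,\gamma)$-splittable for some $\beta>0$. Let $d=d_n\to\infty$ with $d\le n^{1+c}$. Take the largest $m\le n$ with $m\ln^2m\le d$, and take $\eta=1/\ln m$. Then $\mathsf{RF}_B(X)-f(U)\to0$ in probability for every fixed $B$. If $d\ge n\ln^2n$, the same holds for every sequence $B=B_n$.*

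Indeed, these choices satisfy (2) for large $n$, and we may let $n\to\infty$ and then $\gamma\to0$ in (3). Since $V$ is independent of everything else, it can also be generated artificially and appended to a low-dimensional dataset.

### 3.4 Negative results and limitations of the theory

**Theorem 6 (Failure without either ingredient).** *Let $\varepsilon$ be independent of $X$, with characteristic function $\exp(-|t|^a)$ for some $a\in(0,1]$.*

1. *Fix $J\subseteq[n]$. Let $\hat f(X)=\sum_{i\in J}W_iY_i$, where the weights sum to one and depend only on the training and test features, the responses outside $J$, and independent randomness. Then for all $n$ and all $t>0$,*
$$\mathbb P(|\hat f(X)-f(U)|\le t)\le\mathbb P(|\varepsilon|\le t),\qquad \mathbb P(|Y-\hat f(X)|\le t)\le\mathbb P(2^{1/a}|\varepsilon|\le t).$$
2. *Suppose that $d=0$ and that $U$ takes $\ell$ values. For every $n$, every $m$, and every splitting and stopping rule, a forest of $B$ trees with in-bag leaf averages satisfies*
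$$\mathbb P(|\mathsf{RF}_B(X)-f(U)|>1)\ge\mathbb P(\varepsilon>3)^{\ell B}.$$

Part 1 covers a single honest tree, forests made honest by one sample split, forests whose splits ignore the responses, and nearest-neighbor and kernel averages.

The positive results have several limitations. The exponent $c$ is a small multiple of $a^2$ and $m_0$ is large, so (3) is not numerically useful at ordinary sample sizes. We do not treat fully grown trees or feature subsampling, both of which the `R` package `randomForest` uses by default. We also do not treat $d>n^{1+c}$ or a bounded number of continuous features. In particular, the three-feature experiment of [21] lies outside our results.

## 4 Random-forest prediction intervals

### 4.1 Comparison with related work

Breiman et al. [7] observed that regression trees tend to isolate outliers in small nodes. Wager and Athey [20] showed by simulation that this behavior can bias adaptive forests near the corners of the feature space, and used this to motivate honesty. Theorems 5 and 6 give a setting in which the same behavior produces consistency. Mentch and Zhou [13] found that appending noise features can improve bagging, and related the effect to regularization. In linear regression, She and Owen [18] obtained robust estimators by giving each observation its own thresholded parameter. Here the irrelevant features play the role of those parameters. Existing robust forests instead change the splitting criterion, the aggregation or the case weights [15, 16].

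General stability guarantees for bagging concern bounded outputs [3, 19], and Wang et al. [21] extended them to forests with unbounded responses. Amann et al. [1] derived training-conditional coverage of jackknife intervals from stability and stochastically bounded errors. Zhang et al. [22] obtained coverage conditional on the test features by assuming that the forest is consistent. Our passage from consistency to coverage follows their reasoning, and Theorem 5 supplies the consistency. Table 1 compares the closest results.

**Table 1: Guarantees for greedy forests**

| Work | Condition on the tails | Consistency | Prediction interval |
|---|---|---|---|
| Scornet et al. [17] | Gaussian noise | Proved | Not studied |
| Klusowski and Tian [11] | Sub-Gaussian noise | Proved | Not studied |
| Chi et al. [8] | Enough finite moments | Proved | Not studied |
| Kim et al. [10] | None | Not needed | Marginal coverage $\ge1-2\alpha$ for a modified interval |
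| Wang et al. [21] | At least a finite variance | Not needed | Marginal coverage |
| Zhang et al. [22] | Mean-zero noise | Assumed | Conditional coverage |
| This paper, under (2) | Symmetric noise, any tail index | Proved | Conditional coverage and oracle length |

### 4.2 Asymptotic length and coverage

Let $O$ be the set of training points omitted from at least one bag. For $i\in O$, let $\mathsf{RF}_B^{\backslash i}$ be the average of the trees that omit $i$. Let $\hat q$ be the $\lceil(1-\alpha)(|O|+1)\rceil$-th smallest of the errors $|Y_i-\mathsf{RF}_B^{\backslash i}(X_i)|$, $i\in O$. Set $\hat q=\infty$ if this rank exceeds $|O|$.

**Theorem 7 (Oracle length and conditional coverage).** *In the setting of Corollary 1, suppose that $\varepsilon$ is continuous and independent of $U$, and that $\mathbb P(|\varepsilon|\le q)=1-\alpha\in(0,1)$ has a unique solution $q^*$. Then, in probability,*
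$$\hat q\to q^*\qquad\text{and}\qquad \mathbb P\big(Y\in\mathsf{RF}_B(X)\pm\hat q\ \big|\ \text{training data, forest, }X\big)\to1-\alpha .$$
*Moreover, given $i\in O$, the difference $\mathsf{RF}_B(X)-\mathsf{RF}_B^{\backslash i}(X)$ tends to $0$ in probability.*

The last statement is the heavy-tailed stability conjectured in [21], for the present regime. By Theorem 6, an interval of fixed radius around a sample-split forest needs radius at least $2^{1/a}q^*$ under $a$-stable noise. This is twice the oracle radius for Cauchy noise.

## 5 Conclusion

Greedy least-squares forests can estimate the center of a response that has no mean, and their OOB intervals can match the oracle interval. The reason is that response-dependent splits on irrelevant features remove outliers without fragmenting the rest of the sample. It remains open how few features suffice for the ordinary bootstrap at a given tail index, and whether the result extends to feature subsampling.

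## Appendix A. Proof of Theorem 4

### A.1 Notation

Set
$$\lambda=\eta m,\quad k=H^{12},\quad\theta=H^{16}/m,\quad\tau=m^{a/10},\quad\rho=m^{-a^2/20},\quad\delta=\tau^2/\sqrt m .$$
Note that $\tau\ge1/\rho$. We write $x\lesssim y$ if $x\le H^{p}y$ for an absolute constant $p$, and $H^{O(1)}$ for such a factor. Only finitely many exponents $p$ occur. We take $c$ to be a sufficiently small absolute multiple of $a^2$, so that each factor $H^p$ is at most $\rho^{-1/4}$. Throughout, $m$ is large enough that $\ln m$ and all constants depending on $a$ and $K$ are much smaller than $H$. An event is *negligible* if its probability is $o(m^{-1-3/a})$, uniformly over the models with given $a$ and $K$.

**The bag.** Appendices A and B use only $m\le2n$. The probability that some multiplicity exceeds $H$ is at most $m2^{\lceil H\rceil}/\lceil H\rceil!$, which is negligible. We condition on a bag with all $w_i\le H$. Its set $I$ of distinct points satisfies $m/H\le|I|\le m$, and these points are iid.

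**Marks.** We have $\mathbb P(|\varepsilon|>\tau\mid U)\le(2K/a)\tau^{-a}\le\rho$. Mark every training point with $|\varepsilon_i|>\tau$. Mark each remaining point at random, with a probability depending on $U_i$, so that the total marking probability given $U_i$ is exactly $\rho$. The marks are then iid Bernoulli$(\rho)$ and independent of the features. Given the features and marks, the noises are independent and symmetric. A marked noise has density at most $K|x|^{-1-a}/\rho$ on $\{|x|\ge1\}$, and an unmarked noise is bounded by $\tau$.

**Clusters.** The *zone* of a face of $[0,1]^d$ is the set of $i\in I$ with $V_i$ within distance $\theta$ of that face. Two points of $I$ are *neighbors* if they are equal or share a zone. Link two marked points if they are joined by at most three neighbor steps. A *cluster* $C$ is a connected component of marked points under these links. Its *halo* $C^+$ consists of all neighbors of its points.

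By construction, halos are disjoint, each zone meets at most one halo, and a zone that contains a point of $C$ lies in $C^+$. A cluster is *doubled* if two of its points share two zones.

**Test sets.** A *test set* is a difference of two possibly empty boxes in the feature space, each of which restricts at most one coordinate of $V$. We use the same letter for a test set and for the points of $I$ in it, so $|Q|$ is a count. From any $2m$ points, test sets cut out at most $\{d(2m+1)^{2s+2}\}^2\le e^{H^2/2}$ subsets.

### A.2 An idealized trimming process

For nonempty $E\subseteq I$, define the *ideal score*
$$\tilde\sigma(E)=w(E)^{-1/2}\Big|\sum_{i\in E,\ i\text{ marked}}w_i\varepsilon_i\Big| .$$
Given a current set $A\subseteq I$, a *candidate* of a cluster $C$ is a nonempty set
$$E=\{i\in A: V_i\text{ is within distance }u\text{ of }F\},\qquad u\le\theta,\quad w(E)\le k,$$
where $F$ is a face whose zone contains a point of $C$. The candidates lie in $C^+$ and depend only on $A\cap C^+$. To *trim at level $t$*, we repeatedly remove, in each halo, the candidate of largest ideal score, as long as that score exceeds $t$. Ties are broken by a fixed order on subsets.

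Put $b=(3+3/a)/a$ and $T=\lceil m^{b+2}\rceil$. A *history* is a sequence
$$h=(t_0,R_1,t_1,\dots,R_\ell,t_\ell),\qquad \ell\le H^4,$$
of levels in $\{1,\dots,T\}\cup\{\infty\}$ and boxes in $\mathbb R^s$. Starting from $I$, trim at level $t_0$, keep the points with $U_i\in R_1$, trim at level $t_1$, and so on. Denote the resulting set by $A(h)$.

We next describe the clusters in which a small perturbation could change this process. For a cluster $C$, consider the vectors $\kappa\in\mathbb R^C$ of the form
$$\kappa_i=w_i\Big(\frac{\mathbb I\{i\in S\}}{\sqrt j}\pm\frac{\mathbb I\{i\in S'\}}{\sqrt{j'}}\Big),\qquad S,S'\subseteq C,\quad j,j'\in\{1,\dots,\lfloor k\rfloor\},$$
with the same sign in every coordinate. For $t\ge0$, call $C$ *$t$-degenerate* if there are such a vector $\kappa$ and a point $i\in C$ with
$$\kappa_i\ne0,\qquad|\varepsilon_i|\ge m^{0.45},\qquad\Big|\,\big|\textstyle\sum_{l\in C}\kappa_l\varepsilon_l\big|-t\,\Big|\le\tau\delta|\varepsilon_i| . \tag{4}$$

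### A.3 The good event

For a test set $Q$, let $n_Q$ be the number of halos that meet $Q$. Let $Q^\circ$ be the set of its points that lie in no halo.

**Lemma 1.** *There is $r=r(a)$ such that, outside a negligible event, the following hold for all test sets $Q$.*

**(G1)** *Each point of $I$ is the smallest in $I$ in some coordinate of $V$, and has at most $\Delta\lesssim1$ neighbors. If a box in $\mathbb R^s$ contains at least $m/H^3$ points of $I$, then every zone contains at least $H^{13}/2$ of those points.*

**(G2)** *For $\phi=1$ and for $\phi=f$,*
$$\Big|\sum_{i\in Q}w_i\phi(U_i)-m\,\mathbb E[\phi(U)\mathbb I\{X\in Q\}]\Big|\lesssim\sqrt m .$$
*Also, $\mathbb P(X\in Q)\lesssim(1+|Q|)/m$.*

**(G3)** *The set $Q$ contains at most $2\rho|Q|+2H^2$ marked points. Moreover, $n_Q\lesssim1+\rho|Q|$ and $|Q|\le2|Q^\circ|+H^{O(1)}$.*

**(G4)** *Each cluster has at most $r$ points, at most $r$ clusters are doubled, and $\max_{i\in I}|\varepsilon_i|\le m^b$.*

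**(G5)** *For every $t\in\{0,\dots,T\}$, at most $2n_Q/\sqrt m+2H^2$ of the clusters whose halos meet $Q$ are $t$-degenerate.*

**(G6)** *For every history $h$ and every $M\in\{1,\dots,T\}$,*
$$\Big|\sum_{i\in A(h)\cap Q}w_i\varepsilon_i\,\mathbb I\{|\varepsilon_i|\le M\}\Big|\lesssim M\sqrt{n_Q}+\tau\sqrt{|Q|}.$$

*Proof.* For a sum $N$ of independent indicators, we use the Chernoff bounds
$$\mathbb P(N\ge2\mathbb EN+x)\le e^{-x},\qquad\mathbb P(N\le\mathbb EN/2)\le e^{-\mathbb EN/8}. \tag{5}$$

(G1) A given point is the smallest in no coordinate with probability $(1-1/|I|)^d\le e^{-\ln^2m}$. The size of a zone and the number of zones containing a point are binomial, with means at most $H^{16}$ and $2H^{17}$. Thus (5) bounds the number of neighbors. For the last claim, condition on the $U_i$. Each count in question is binomial with mean at least $H^{13}$, and there are at most $2de^{H^2/2}$ of them.

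(G2) Since $\sum_iw_i^2\le mH$, symmetrization and the maximal inequality for finitely many sub-Gaussian variables bound the expected supremum by $O(H\sqrt{mH})$. By the bounded differences inequality [5], the supremum exceeds its mean by $H\sqrt{mH}$ with probability at most $e^{-H^2/2}$.

For the second claim we use Vapnik's inequality [2]. For $N$ iid points from a distribution $\mu$, with empirical measure $\mu_N$, and a class of sets with growth function $\mathcal S$, it states that
$$\mathbb P\big(\exists Q:\mu(Q)-\mu_N(Q)>x\sqrt{\mu(Q)}\big)\le4\mathcal S(2N)e^{-Nx^2/4}.$$
Take $N=|I|$ and $x^2=4H^2/N$. Outside this negligible event, $\mu(Q)\le2\mu_N(Q)+x^2$.

(G3) Condition on the features. Apply (5) with $x=2H^2$ to the number of marked points in each $Q$, and in the set of neighbors of each $Q$. The latter set has at most $\Delta|Q|$ points, so it has at most $2\rho\Delta|Q|+2H^2$ marked points. This bounds $n_Q$. It also shows that $Q$ has at most $\Delta(2\rho\Delta|Q|+2H^2)\le|Q|/2+H^{O(1)}$ halo points.

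(G4) Given the features, the graph of possible links has degree at most $\Delta^3$. It has at most $m\Delta^{6r}$ connected sets of size $r$, since each such set is covered by a walk of length at most $2r$. A cluster of size at least $r$ therefore occurs with probability at most $m(\Delta^6\rho)^r\le m\rho^{r/2}$.

Without conditioning on the features, the expected number of marked pairs that share two zones is at most $m^2\rho^2(2d)^2\theta^4\le\rho$. These events are independent for disjoint pairs, so $r$ disjoint such pairs occur with probability at most $\rho^r$. Both bounds are negligible for a suitable $r(a)$. Finally, $\mathbb P(\max_I|\varepsilon_i|>m^b)\le(2K/a)m^{1-ab}$ is negligible.

(G5) Condition on the features and marks. Fix $C$, $t$, $\kappa$, $i$, the sign of the sum in (4), and all noises except $x=\varepsilon_i$. A nonzero $\kappa_i$ satisfies $|\kappa_i|\ge k^{-3/2}/2$. Condition (4) implies
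$$|x-y|\le\zeta|x|,\qquad|x|\ge m^{0.45},$$
where $y$ is fixed and $\zeta=\tau\delta/|\kappa_i|\le1/2$. Any such $x$ satisfies $|y|/2\le|x|\le2|y|$. These values lie in an interval of length $4\zeta|y|$, and their density is at most $2Km^{-0.45a}/(\rho|y|)$. Their total probability is thus at most $8K\zeta m^{-0.45a}/\rho$.

There are $H^{O(1)}$ choices of $\kappa$, $i$ and the sign. Hence $C$ is $t$-degenerate with probability at most
$$H^{O(1)}m^{-1/2+0.3a-0.45a+a^2/20}\le m^{-1/2}.$$
Different clusters are conditionally independent. Apply (5) with $x=2H^2$ and take a union bound over $t$ and $Q$.

(G6) Given the features and marks, multiply the noises in each cluster by one independent random sign. Multiply each unmarked noise by its own independent sign. This preserves the joint distribution, and it changes neither $A(h)$ nor any $|\varepsilon_i|$. Conditional on everything except the new signs, the sum in (G6) is a Rademacher sum. Its squared coefficients add up to at most $n_Q(rHM)^2+|Q|(H\tau)^2$. By Hoeffding's inequality, its absolute value exceeds $H^4$ times the square root of this quantity with probability at most $2e^{-H^8/2}$. Boxes and test sets matter only through the points of $I$ that they contain, so there are at most $e^{H^7}$ choices of $(h,M,Q)$. ∎

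### A.4 Induction along the main nodes

The rest of the proof is deterministic on the event of Lemma 1. For a node $A$, put
$$g_A=\max\big\{\sqrt\lambda,\ \max_E\sigma_A(E)\big\}.$$
If $A$ is split, then $g_A$ is the score of the chosen split. By (G4), $4g_A\le T$. We prove the following statements for every main node $A$.

**(a)** We have $w(A)\ge\lambda/32$, and $|\varepsilon_i|\le3g_A$ for all $i\in A$.

**(b)** If $E=A$, or if $E$ is any thick split available at $A$, then $|\sum_{i\in E}w_i\varepsilon_i|\le g_A\sqrt{w(E)}/H^2$.

**(c)** Every thin split $E$ available at $A$ satisfies $|\sigma_A(E)-\tilde\sigma(E)|\le\delta g_A$.

**(d)** If the chosen split is thin, it removes a marked point. If it is also on $V$, it is a candidate, and its cut is within distance $\theta$ of the face.

**(e)** If the chosen split is thick, it is on $U$, both sides have weight at least $\lambda/16$, and $g_A\le4\sqrt m$.

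Assume that (a)–(e) hold at all proper ancestors of $A$.

**Step 1: Proof of (a).** By (G3), there are at most $3\rho m$ marked points. By (d), the thin splits above $A$ remove total weight at most
$$3k\rho m\le m/(32H)\le\lambda/32. \tag{6}$$
Together with (e), this gives $w(A)\ge\lambda/32$. The marked points have total weight at most $3H\rho m$, so $A$ contains an unmarked point. By (G1), each singleton $\{i\}\subset A$ is an available split, and (1) gives $|Y_i-\bar Y_A|\le g_A$. Comparing $i$ with an unmarked point yields $|\varepsilon_i|\le2g_A+2+\tau\le3g_A$.

**Step 2: There are few splits on $U$ above $A$.** By (e), the path to $A$ has at most $16H$ thick splits. Consider a part of the path with no thick split. Suppose that it contains $\ell$ splits on $U$, which shrink the box from $R$ to $R'$. Let $Q$ be the test set $\{U\in R\setminus R'\}$.

Splits on $V$ remove only halo points, so $|Q^\circ|\le\ell k$. By (d), $Q$ contains at least $\ell$ marked points. Hence (G3) gives
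$$\ell\le2\rho(2\ell k+H^{O(1)})+2H^2\le\ell/2+3H^2 .$$
It follows that
$$\ell\le6H^2\qquad\text{and}\qquad|Q|\lesssim1. \tag{7}$$
The whole path therefore has at most $H^4$ splits on $U$.

**Step 3: The node $A$ is close to some $A(h)$.** The splits on $U$ divide the nodes on the path from the root to $A$ into *phases*. Consecutive nodes within a phase are joined by splits on $V$. For each phase, let $t^*$ be the minimum of $g_{A'}$ over its nodes $A'\ne A$, and set $t=\lceil t^*\rceil$. If there is no such node, set $t=\infty$. These levels and the successive boxes form a history $h$.

Call a cluster *exceptional* if it is doubled, $0$-degenerate, or $t$-degenerate for a finite level $t$ of $h$. We claim that
$$A\text{ and }A(h)\text{ agree outside the halos of exceptional clusters.} \tag{8}$$
This is clear for points in no halo. Fix a cluster $C$ that is not exceptional. We show that the tree makes the ideal choices in $C^+$, and that it stops at the ideal time.

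*The choices agree.* Suppose that an ancestor of $A$ removes a candidate $E$ of $C$, with score $g$. Suppose that another candidate $E'\ne E$ of $C$ has $\tilde\sigma(E')\ge\tilde\sigma(E)$. Candidates are available thin splits, so (c) gives
$$g(1-\delta)\le\tilde\sigma(E)\le\tilde\sigma(E')\le g(1+\delta).$$
Form $\kappa$ from $S=E\cap C$, $S'=E'\cap C$, $j=w(E)$ and $j'=w(E')$. Choose its sign so that $|\sum_l\kappa_l\varepsilon_l|=\tilde\sigma(E')-\tilde\sigma(E)\le2\delta g$. We show that some $i\in S$ satisfies
$$\kappa_i\ne0\qquad\text{and}\qquad|\varepsilon_i|\ge g/(3krH). \tag{9}$$

If $j\ne j'$ or $S\cap S'=\emptyset$, then $\kappa_i\ne0$ for every $i\in S$. In this case (9) follows from $\tilde\sigma(E)\ge g(1-\delta)$ and $|S|\le r$.

Otherwise $j=j'$ and $S\cap S'\ne\emptyset$. Candidates from the same face are nested, so $E$ and $E'$ come from different faces. Since $C$ is not doubled, $S\cap S'$ is a single point $i_0$. Since $E\ne E'$, we have $w_{i_0}\le j-1$. Applying (c) to the singleton $\{i_0\}$ gives $\sqrt{w_{i_0}}|\varepsilon_{i_0}|\le g(1+\delta)$. Therefore
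$$\frac1{\sqrt j}\Big|\sum_{i\in S\setminus S'}w_i\varepsilon_i\Big|\ge g(1-\delta)-g(1+\delta)\sqrt{1-1/k}\ge\frac g{3k}.$$
This gives (9) for some $i\in S\setminus S'$.

By (9), we have $|\varepsilon_i|\ge m^{0.45}$ and $2\delta g\le\tau\delta|\varepsilon_i|$. Thus $C$ is $0$-degenerate, a contradiction. Hence $E$ is the unique candidate of $C$ with the largest ideal score.

*The stopping times agree.* Consider a phase with a finite level $t$. No candidate of $C$ can have ideal score within $2\delta t$ of $t$. Such a candidate would contain a marked point with $|\varepsilon_i|\ge t/(2rH)$, and (4) would hold with $S'=\emptyset$.

Since $\delta t\ge1$, we have $t^*\ge t(1-\delta)$. By (c), each candidate of $C$ removed in this phase has ideal score at least $t^*(1-\delta)\ge t(1-2\delta)$. Its ideal score must therefore exceed $t$. At the node that attains $t^*$, every candidate of $C$ has ideal score at most $t(1+\delta)$, and therefore below $t$. No candidate of $C$ is removed at that node or later in the phase.

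The phase thus acts on $C^+$ exactly as trimming at level $t$ does. A phase with $t=\infty$ removes nothing in either process. The splits on $U$ also act identically in both processes. This proves (8).

**Step 4: Proof of (b).** Write $g=g_A$ and $j=w(E)>k$. Let $Q$ be the test set $\{U\in R_A\}$, intersected with the half-space that defines $E$ if $E\ne A$. Then $E=A\cap Q$ and $Q^\circ\subseteq E$. By (G3), $|Q|\le2j+H^{O(1)}$.

Suppose first that $j<1/\rho$. Then $Q$ has at most $3H^2$ marked points. By (a),
$$\Big|\sum_{i\in E}w_i\varepsilon_i\Big|\le9H^3g+\tau j\le g\sqrt j/H^2,$$
where we used $\sqrt j\ge H^6$, $\tau\sqrt j\le m^{1/8}$ and $g\ge\sqrt{m/H}$.

Now suppose that $j\ge1/\rho$, and put $M=\lceil3g\rceil$. By (a), inserting $\mathbb I\{|\varepsilon_i|\le M\}$ does not change the sum over $E$. By (G4), (G5) and $n_Q\le m$, the number of exceptional halos that meet $Q$ is $\lesssim1+\sqrt{n_Q}$. Each halo has weight at most $r\Delta H\lesssim1$. Combining (8), (G6) and (G3), we obtain
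$$\Big|\sum_{i\in E}w_i\varepsilon_i\Big|\lesssim g(1+\sqrt{\rho j})+\tau\sqrt j\lesssim g\sqrt{\rho j}.$$
By the choice of $c$, this proves (b).

**Step 5: Proof of (c) and (d).** By (a) and (b), the weighted mean noise in $A$ satisfies $|\bar\varepsilon_A|\lesssim g/\sqrt m$. For a thin split $E$, formula (1) gives
$$|\sigma_A(E)-\tilde\sigma(E)|\le\sqrt k\,(\tau+2+|\bar\varepsilon_A|)+\frac{gk}{w(A)}\lesssim\frac{\tau g}{\sqrt m}.$$
Since the hidden factor is at most $\tau$, this proves (c). A chosen thin split has $\tilde\sigma(E)\ge g(1-\delta)>0$, so it contains a marked point.

Suppose that this split is on $V$, with $E$ next to the face $F$. By (a), the box $R_A$ contains at least $m/H^3$ points of $I$. By (G1), at least $H^{13}/2$ of them lie in the zone of $F$. This zone meets at most one halo. Earlier splits on $V$ have removed at most $rk$ points from that halo, because each of them removed one of its marked points. Hence more than $k$ points of $A$ remain in the zone. Both $E$ and the next point of $A$ in order of distance from $F$ lie in the zone, which proves (d).

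**Step 6: Proof of (e).** Let $\sigma_A^f$ be the score computed from the values $f(U_i)$ in place of $Y_i$. We always have $\sigma_A^f(E)\le2\sqrt{w(E)}$. For a thick split, (b) gives
$$|\sigma_A(E)-\sigma_A^f(E)|\le3g/H^2. \tag{10}$$

We compare $\sigma_A^f$ with the population gain. Divide the weight and the weighted sum of $f$ by $m$, for $A$ and for each side of a cut. By (G2) and (6), these quantities differ from their population values within $R_A\times[0,1]^d$ by an amount $\lesssim\rho$, and hence by at most $H^{-3}$. Both the sample gain and the population gain have the form
$$\frac{y_1^2}{p_1}+\frac{y_2^2}{p_2}-\frac{y^2}{p},$$
where the $p$'s are masses and the $y$'s are integrals of $f$. On the cone $\{|y|\le p\}$, the function $y^2/p$ is $3$-Lipschitz in the maximum norm, with $0/0=0$. Thus every cut satisfies
$$\big|\sigma_A^f(E)^2/m-\text{(population gain of the cut)}\big|\le9/H^3. \tag{11}$$
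A cut that leaves one side of $A$ empty is given score $0$ here.

If the chosen split is thick, then (10) gives $\sigma_A^f(E)\ge g(1-3/H^2)$. Hence $w(E)\ge g^2/16\ge\lambda/16$ and $g\le4\sqrt m$. By (11) and $g^2/m\ge1/H$, its population gain is at least $g^2/(2m)$. A cut on $V$ has population gain $0$, so the split is on $U$. This proves (e) and completes the induction.

**Step 7: Conclusion.** Part 1 of the theorem follows from (a) and (6), because distinct thin splits of main nodes remove distinct marked points.

Every cut at a main node has $\sigma_A^f\le g_A(1+3/H^2)$. For thick cuts this follows from (10), and for the others from $\sigma_A^f\le2\sqrt k$. By (11), $\Gamma(R_A)\le2g_A^2/m$. A chosen thick split has gain at least $g_A^2/(2m)\ge\Gamma(R_A)/4$, which is part 2.

At a main leaf, $g_A^2=\lambda$, so $\Gamma(R_A)\le2\eta$. Statements (a) and (b) give $|\bar\varepsilon_A|\le6/H^2$. By Step 6, the mean of $f$ over $A$ is within $2H^{-3}m/w(A)\le64/H^2$ of $f_{R_A}$. This proves part 3. ∎

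## Appendix B. Proof of Theorem 5

### B.1 Error on the main leaves

Consider one tree on the good event of Appendix A. Follow the main nodes down from the root, stopping at a leaf or immediately after the $\ell$-th thick split. This gives at most $2^\ell$ nodes with disjoint boxes. Let $e_\ell$ be the sum of $e(R)$ over these boxes, so that $e_0\le1$.

Passing to a sub-box cannot increase $e$. By Theorem 4, a thick split of $R$ lowers the sum by at least $\Gamma(R)/4$, and a leaf has $\Gamma(R)/4\le\eta/2$. In both cases the next contribution of $R$ is at most
$$e(R)-\Gamma(R)/4+\eta/2\le(1-\beta/4)e(R)+\beta\gamma P(R)/4+\eta/2 .$$
Therefore $e_{\ell+1}\le(1-\beta/4)e_\ell+\beta\gamma/4+2^{\ell-1}\eta$. Iterating gives
$$e_\ell\le(1-\beta/4)^\ell+\gamma+2^\ell\eta.$$
With $\ell=\lfloor\frac12\log_2(1/\eta)\rfloor$, this is at most $\gamma+3\eta^{\beta/6}$. The sum of $e(R_A)$ over all main leaves is at most $e_\ell$. Part 3 of Theorem 4 and the Cauchy–Schwarz inequality now give
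$$\mathbb E_X\big[|\mathsf{TREE}(X)-f(U)|\,\mathbb I\{X\text{ reaches a main leaf}\}\big]\le\sqrt\gamma+2\eta^{\beta/12}+1/H. \tag{12}$$

### B.2 Error on the other leaves

Use the same marks for all trees. Let $\mathcal N$ be the set of $(u,v)$ for which at least one of the following holds:

- some face is within distance $\theta$ both of $v$ and of a marked point in some bag;
- $u$ lies in a coordinate half-space of $P$-probability at most $m^{-1/2}$.

The bags contain at most $\min\{n,Bm\}\le mH$ distinct points, and half-spaces with a common direction are nested. Hence
$$\mathbb P(X\in\mathcal N)\le mH\cdot\rho\cdot2d\theta^2+2sm^{-1/2}\lesssim\rho. \tag{13}$$

On the good event of a tree, statement (d) shows that a point outside $\mathcal N$ can leave the main nodes only at a thin split on $U$. Divide the main nodes into maximal chains joined by thin splits. There are at most $32H$ main leaves, and so at most $64H$ chains. If a chain shrinks the box from $R$ to $R'$, then $P(R\setminus R')\lesssim1/m$ by (7) and (G2).

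For the chain that starts at the root, any $u\notin R'$ lies in a coordinate half-space disjoint from $R'$. Such a point belongs to $\mathcal N$. Every other chain lies below a thick split, where (a) and (e) give $|Y_i|\le1+12\sqrt m$. Thus the points outside $\mathcal N$ that miss the main leaves contribute an error $\lesssim m^{-1/2}$, which is at most $1/H$. Together with (12), this gives
$$\mathbb E_X\big[|\mathsf{TREE}(X)-f(U)|\,\mathbb I\{X\notin\mathcal N\}\big]\le\sqrt\gamma+2\eta^{\beta/12}+2/H. \tag{14}$$

### B.3 Averaging the trees

Let $\mathcal M$ be the event that $|\varepsilon_i|\le m^{3/a}$ for every point in every bag. Then $\mathbb P(\mathcal M^c)\le(2K/a)Hm^{-2}$. On $\mathcal M$, every tree has error at most $2+m^{3/a}$, and each tree's good event fails with probability at most $m^{-1-3/a}$. By the triangle inequality and (14),
$$\mathbb E\big[|\mathsf{RF}_B(X)-f(U)|\,\mathbb I\{X\notin\mathcal N\}\,\mathbb I_{\mathcal M}\big]\le\sqrt\gamma+2\eta^{\beta/12}+2/H+3/m .$$
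By (13), $\mathbb P(X\in\mathcal N)+\mathbb P(\mathcal M^c)+3/m\le1/H$. Since $1/H\le\eta\le\eta^{\beta/12}$, inequality (3) follows. ∎

## Appendix C. Proof of Theorem 6

If $\sum_iW_i=1$ and $a\le1$, then $\|W\|_a=(\sum_i|W_i|^a)^{1/a}\ge1$. For fixed weights, $\sum_iW_i\varepsilon_i$ has the distribution of $\|W\|_a\varepsilon$.

For part 1, condition on all variables on which the weights may depend. Then $\hat f(X)-f(U)$ is distributed as a constant plus $\|W\|_a\varepsilon$. Likewise, $Y-\hat f(X)$ is distributed as a constant plus $(1+\|W\|_a^a)^{1/a}\varepsilon$. A symmetric stable law is a scale mixture of centered normal laws, so a shift cannot increase the probability of $[-t,t]$. Both inequalities follow.

For part 2, condition on the features and the bags. For each bag and each value of $U$ present in it, consider the weighted mean noise of the points with that value. Each of these at most $\ell B$ means exceeds $3$ with probability at least $\mathbb P(\varepsilon>3)$. These events are increasing in the noises. By Harris's inequality, increasing events of independent real variables are positively correlated [5]. All the events therefore occur together with probability at least $\mathbb P(\varepsilon>3)^{\ell B}$. Every leaf is a union of such groups, so on this event every leaf predicts more than $2$. Since $f\le1$, the claim follows. ∎

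## Appendix D. Proof of Theorem 7

Condition on the nonempty set of trees that omit point $i$. Their bags are independent bags from the other $n-1$ points, and both $X_i$ and $X$ are independent test points for them. Theorem 5 applies because $m\le2(n-1)$. Hence, given $i\in O$,
$$\mathsf{RF}_B^{\backslash i}(X_i)-f(U_i)\to0\qquad\text{and}\qquad\mathsf{RF}_B^{\backslash i}(X)-f(U)\to0$$
in probability, uniformly in $i$. The second limit and Corollary 1 give the stability statement. The first limit gives
$$\frac1n\sum_{i\in O}\min\Big\{1,\ \big|\,|Y_i-\mathsf{RF}_B^{\backslash i}(X_i)|-|\varepsilon_i|\,\big|\Big\}\to0\quad\text{in probability.} \tag{15}$$

The first bag omits $n(1-1/n)^m\ge(e^{-1}-o(1))n$ points on average. By the bounded differences inequality, $|O|\ge n/4$ with probability tending to one. Since $O$ is independent of the data, the empirical distribution function of $\{|\varepsilon_i|:i\in O\}$ converges in probability to the distribution function of $|\varepsilon|$. By (15) and continuity, the same holds for the OOB errors. Uniqueness of $q^*$ gives $\hat q\to q^*$.

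Let $G$ be the distribution function of $\varepsilon$, and put $D=\mathsf{RF}_B(X)-f(U)$. The conditional coverage equals $G(D+\hat q)-G(D-\hat q)$. Since $D\to0$ in probability and $G$ is continuous, this converges in probability to $G(q^*)-G(-q^*)=1-\alpha$. ∎
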